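# When Does Strengthening Help Inductive Satisfiability Certification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratschan, Nugraha, Janota and Dančo use induction to certify satisfiability of universally quantified formulas over linear integer arithmetic and uninterpreted functions. When an induction fails, the usual remedy is to strengthen the claim. We ask which formulas follow, by finitely many quantifier instantiations, from some formula that has a certificate. Arbitrary auxiliary symbols and well-orders are allowed. We give exact answers for three classes. A one-variable transition formula has such a strengthening iff it has a Presburger-definable recurrent set. An initial value problem given by commuting nonsingular integer matrices has one iff its solution is a finite sum of plane waves, and this is decidable. Finally, from any non-constant integer polynomial we construct a satisfiable system of linear recurrences and one inequality that has such a strengthening iff the polynomial has a rational zero.

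## 1 Introduction

The satisfiability certificates of Ratschan et al. [12] satisfy the instances of a universal formula one after another. Each step assigns function values that no earlier instance mentions, and it must succeed whatever the remaining values are. Whether this is possible depends on how the formula is written. Consider

$$f(0,0)=1\ \wedge\ \forall x,y\ge 0.\ \ f(x+1,y)=2f(x,y)\ \wedge\ f(x,y+1)=b\,f(x,y).\tag{1}$$

For $b=4$ there is no certificate, since the instances at $(x+1,y)$ and $(x,y+1)$ both need to assign $f(x+1,y+1)$. An auxiliary symbol removes the conflict: put $k(0)=1$, $k(t+1)=2k(t)$ for $t\ge0$, and $f(x,y)=k(x+2y)$. These equations have a certificate, and (1) follows from them by instantiation.

How far does this remedy go? We show that for $b=3$ no choice of auxiliary symbols works. More generally, we

- prove that for one-variable transition formulas, strengthened certificates are exactly as powerful as Presburger-definable recurrent sets (Theorem 1),
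- characterize, by a decidable condition, the initial value problems with commuting nonsingular matrices that can be strengthened to a certified formula (Theorem 3), and
- show that for linear recurrences with one inequality, the question is at least as hard as Hilbert's tenth problem over $\mathbb Q$, even for formulas known to be satisfiable (Theorem 4).

The main tool is a covering argument (Theorem 2). It shows that, for such recurrences, only auxiliary values indexed by a single linear form carry information over long distances.

## 2 Related Work

*Satisfiability certificates.* Ratschan et al. [12] introduce the certificates and find them for one variable under their *ReqPivot* condition. A revised version of that paper handles several variables with a user-supplied definable order. These results concern the formula as given. We know of no earlier study of its strengthenings.

*Limits of instantiation.* Murali et al. [9] prove that unfolding provably acyclic definitions is complete for first-order reasoning, and they exhibit nonstandard models that defeat particular definitions. Lemma 2 is a relative of their completeness theorem. Its proof adapts the bounded closures and look-ahead strategy used for sparse random graphs [13]. Hetzl and Vierling [6] prove unprovability results for another restricted form of induction. Our negative results cover all certified auxiliary definitions at once.

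*Non-termination.* Recurrent sets are due to Gupta et al. [5]. Turning one into a certificate is easy. The content of Theorem 1 is the converse.

*Coverings and periodic decompositions.* Unrolling a cycle to defeat a local procedure is a classical idea in distributed computing [1,3]. Products of difference operators are a standard tool for studying sums of periodic functions, see for example [7].

*Rational points.* Hilbert's tenth problem over $\mathbb Q$ was answered negatively in recent preprints [2,11]. Only Corollary 1 uses this.

## 3 Problem Statement

As in [12], formulas have the form $F\wedge\forall\bar x.\,Q$, where $F$ and $Q$ are quantifier-free and uninterpreted symbols of positive arity are not nested. Our linear integer arithmetic (LIA) includes if-then-else and integer division by numerals.

**Definition 1 (Strengthening).** A formula $\psi\equiv F'\wedge\forall\bar y.\,Q'$ is a *strengthening* of $\phi\equiv F\wedge\forall\bar x.\,Q$ if there are tuples of terms $\bar t_1(\bar x),\dots,\bar t_k(\bar x)$ such that
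$$F'\wedge Q'[\bar t_1]\wedge\dots\wedge Q'[\bar t_k]\ \Rightarrow\ F\wedge Q$$
is valid. We call $\phi$ *certifiable* if some strengthening of $\phi$ has a satisfiability certificate.

The formula $\psi$ may have any number of variables and new symbols of any arity. The terms $\bar t_i$ may contain nested uninterpreted symbols. By Herbrand's theorem, the definition says that $\phi$ is a first-order consequence of $\psi$ and LIA, which is what an instantiation-based solver can confirm. Mere implication over the standard integers would leave a further induction to be checked.

We study three classes, with $\bar f=(f_1,\dots,f_n)$. A *transition formula* has the form
$$F(\bar f(0))\ \wedge\ \forall x\ge0.\ R(x,\bar f(x),\bar f(x+1)),\tag{2}$$
where $F$ and $R$ are LIA formulas. For $d\ge2$ and commuting nonsingular integer matrices $A_1,\dots,A_d$, a *linear system* is
$$\forall\bar x\ge\bar 0.\ \bigwedge_{i=1}^d\ \bar f(\bar x+e_i)=A_i\,\bar f(\bar x).\tag{3}$$
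The second class consists of *initial value problems*, which add $\bar f(\bar0)=v$ to (3) for some $v\in\mathbb Z^n$. The third class instead adds one linear inequality on $\bar f(\bar x)$ under the quantifier.

## 4 Notation and Terminology

We write $A^s=\prod_iA_i^{s_i}$ for $s\in\mathbb Z^d$, and $\Delta_wg(x)=g(x+w)-g(x)$.

*Definable* means definable in LIA. By quantifier elimination, definable sets are quantifier-free and definable functions are terms. A definable function has finitely many rational affine pieces. In particular, there are a modulus and a finite hyperplane arrangement such that the function is affine on each residue class within each open region.

A *cell* is an uninterpreted symbol applied to integers. An *instance* of $\psi$ is a value $z$ of $\bar y$, which we identify with $Q'[z]$.

**Definition 2 (Certificate [12]).** A certificate for $\psi$ starts from a finite partial map $I$ on cells that makes $F'$ true and determines all arguments in all instances. An *assignment* is an interpretation extending $I$. Let $\Gamma_z$ be the set of cells of $z$. A *pivot set* of $z$ is a set $X\subseteq\Gamma_z\setminus\mathit{def}(I)$ such that every assignment can be altered on $X$ to satisfy $z$. The certificate further provides a well-order $\prec$ on instances and pivot sets $X_z$ with $X_z\cap\Gamma_{z'}=\emptyset$ whenever $z'\prec z$.

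The sets $X_z$ are pairwise disjoint. By [12, Theorem 1] and its proof, some assignment $\mathcal I$ is a model of $\psi$.

We use three classical results.

- **Gallai–Witt [4].** Given a finite $T\subset\mathbb Z^d$ and a number of colours, every colouring of a large enough box contains a monochromatic set $p+\nu T$ with integer $\nu\ge1$.
- **Masser [8].** The lattice of multiplicative relations among given nonzero algebraic numbers is computable.
- **Neumann's lemma [10]**, in model-theoretic form. In a sufficiently saturated structure, take a countable family of elements, none algebraic over a finite tuple $p$. Then some family of the same type over $p$ avoids any given countable set.

## 5 Bounded Instantiation

Fix a formula $\phi$ in $d$ variables from one of our classes, a strengthening $\psi$, a certificate for $\psi$, and a model $\mathcal I$ as above. We first show that the instantiation terms need not mention uninterpreted symbols.

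Let $D$ be a finite set of cells. A finite set $U$ of instances is *$D$-stuck* if no $z\in U$ has a pivot set that avoids both $D$ and the cells of $U\setminus\{z\}$. Let $\mathrm{cl}_k(D)$ be the union of all $D$-stuck sets of size at most $k$. Let $\kappa\ge1$ bound all $|\Gamma_z|$.

**Lemma 1.**

(a) $|\mathrm{cl}_k(D)|\le |D|\,k\kappa^k$.

(b) If an assignment $\alpha$ satisfies $\mathrm{cl}_k(D)$ and $|U|\le k$, then some assignment agrees with $\alpha$ on $D$ and satisfies $U$.

*Proof.* (a) If $z$ lies in a stuck set, then $X_z$ meets $D$ or the cells of another member, which must come later. Iterating gives a chain $z=z_1\prec\dots\prec z_j$ with $j\le k$, in which $X_{z_i}$ meets $\Gamma_{z_{i+1}}$ and $X_{z_j}$ meets $D$. As the sets $X_z$ are disjoint, there are at most $|D|$ choices for $z_j$ and at most $\kappa$ for each predecessor.

(b) Use induction on $|U|$. If $U$ is stuck, take $\alpha$. Otherwise remove an instance that witnesses this, satisfy the others, and then alter its pivot set. ∎

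**Lemma 2.** There are finitely many definable functions $z_i$ on $\mathbb Z^d$ such that, for every $p$, any assignment satisfying all instances $z_i(p)$ satisfies $Q[p]$.

*Proof.* List the subterms of $\bar t_1,\dots,\bar t_k$ with uninterpreted head as $u_1,\dots,u_r$, inner ones first. Let $D_0$ be the set of cells of $Q[p]$, and let $a$ bound its size for all $p$. Put $k_r=k$ and $k_{j-1}=(a+j)k_j\kappa^{k_j}$.

Let $\alpha_0$ satisfy $\mathrm{cl}_{k_0}(D_0)$. Given $\alpha_{j-1}$ satisfying $\mathrm{cl}_{k_{j-1}}(D_{j-1})$, form $D_j$ by adding the cell that $u_j$ denotes under $\alpha_{j-1}$ at $\bar x=p$. Which cell this is depends only on the values on $D_{j-1}$. By Lemma 1, some $\alpha_j$ agrees with $\alpha_{j-1}$ on $D_{j-1}$ and satisfies $\mathrm{cl}_{k_j}(D_j)$.

The values of $\alpha_r$ on $D_r$ determine the $k$ instances $\bar t_i(p)$. By Lemma 1(b), we can satisfy these without changing any value on $D_r$. The resulting assignment satisfies $Q[p]$ by Definition 1. It agrees with $\alpha_0$ on $D_0$, so $\alpha_0$ satisfies $Q[p]$.

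Being a pivot set is an LIA statement about the values of at most $\kappa$ cells. Hence membership in $\mathrm{cl}_{k_0}(D_0)$ is definable in $p$. This set has bounded size, so the $z_i(p)$ can list it lexicographically, padded with a fixed instance. ∎

We now make these functions affine. Choose one modulus $M$ and one arrangement, as in Section 4, that work for the following functions of $p$:

- the $z_i(p)$ and the arguments in $Q'[z_i(p)]$, and
- for each set of terms of $Q'$, the truth value of "their cells form a pivot set of $z_i(p)$".

Let $K$ be a non-empty open polyhedral cone in the positive orthant on which the linear parts of the hyperplanes do not vanish. Put $\Lambda=M\mathbb Z^d$. For all $p\in\Lambda\cap K$ far enough from the boundary of $K$, the box $p+[0,M)^d$ lies in $K$ and in one fixed region. We call these points *deep*.

For $s\in\{0,\dots,M-1\}^d$, the map $p\mapsto z_i(p+s)$ agrees at deep points with an affine map on $\Lambda$. We call these affine maps *instance templates*, and write $S$ for the set of them. Their cells are given by *cell templates* $p\mapsto h(a(p))$, with $h$ a symbol and $a$ affine. Let $C$ consist of these and of $f_1(p),\dots,f_n(p)$. By Lemma 2, for deep $p$,

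$$\text{an assignment satisfying $S$ at $p$ satisfies $Q$ on } p+[0,M)^d.\tag{4}$$

For $B\subseteq\Lambda$, let $S_B$ and $C_B$ consist of the templates obtained by substituting $p+s$ for $p$, with $s\in B$. Templates that are equal as maps are identified. The *rank* and *kernel* of a template are those of its linear part. The kernel of an instance template is contained in the kernel of each of its cells.

**Definition 3 (Good Point).** A point $p\in\Lambda$ is *good* for a finite $B\subset\Lambda$ if

- **(G1)** $p+s$ is deep for all $s\in B$;
- **(G2)** distinct templates in $S_B$, and in $C_B$, have distinct values at $p$, and the non-constant ones in $C_B$ have values outside $\mathit{def}(I)$;
- **(G3)** if $c$ is a cell template of $z\in S_B$ and has smaller rank than $z$, then $c(p)\notin X_{z(p)}$.

**Lemma 3.** For every finite $B$, the good points contain arbitrarily large boxes of $\Lambda$. If $d=1$, all sufficiently large points of $\Lambda$ are good.

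*Proof.* It suffices to show that only $O(\rho^{d-1})$ points of $\Lambda\cap K$ of norm at most $\rho$ are not good. Conditions (G1) and (G2) fail only within bounded distance of finitely many hyperplanes. For (G3), take $w\in\Lambda$ in the kernel of $c$ but not of $z$. Along a line $p+\mathbb Zw$ the cell is fixed and the instances are distinct. So the condition fails at most once on each such line. ∎

## 6 One Quantified Variable

A *recurrent set* for (2) is a set $G\subseteq\mathbb N\times\mathbb Z^n$ that contains some $(0,v)$ with $F(v)$, and in which every $(x,a)$ has a successor $(x+1,a')\in G$ with $R(x,a,a')$.

**Theorem 1 (Recurrent Sets).** For a transition formula $\phi$, the following are equivalent.

1. $\phi$ is certifiable.
2. $\phi$ has a definable recurrent set.
3. Some transition formula over the same symbols strengthens $\phi$ and has a certificate in which the instances $z=0,1,2,\dots$ successively assign $\bar f(z+1)$.

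The strengthening in item 3 satisfies the upward half of *ReqPivot*. So for transition formulas, further variables, symbols and well-orders add no power. The proofs of Theorems 1, 3 and 4 are in the appendix.

## 7 Linear Recurrences

With two or more variables, a value can be transported around a closed loop. This restricts what it can depend on.

**Theorem 2 (Superposition).** In the setting of Section 5, suppose that $\phi$ contains a linear system (3). Then there are a finite $B\subset\Lambda$ containing $0$ and finitely many rational affine maps $H_c$ with the following property. If $p$ is good for $B$ and $\alpha$ satisfies $S_B$ at $p$, then
$$\alpha(\bar f(p))=H_c(p,\omega)\quad\text{for some }c,$$
where $\omega$ lists the values that $\alpha$ gives at $p$ to the templates of rank at most one in $C_B$.

*Proof.* Call templates of rank at least two *point templates*. Choose $u,w\in\Lambda$ whose images under the linear part of each point template are linearly independent. Let $B_0$ be a box of $\Lambda$ containing $0,\pm u,\pm w$. By the choice of $u$ and $w$, there is $r\ge1$ such that a point template can belong both to $S_{B_0}\cup C_{B_0}$ and to its translate by $au+bw$ only if $|a|+|b|\le r$.

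Put $N=r+1$. Let $(s_i)_{i\in\mathbb Z}$ walk around the boundary of $\{au+bw:0\le a,b\le N\}$, with $s_0=0$ and period $4N$. The *window* $W_i$ is $S_{B_0+s_i}\cup C_{B_0+s_i}$. Put $B=\bigcup_i(B_0+s_i)$, and fix $p$ and $\alpha$ as in the statement.

**Unrolling the loop.** If a point template lies in $W_i$ and $W_j$, then $s_i$ and $s_j$ are not on opposite sides of the loop. Hence $i-j$ is within $r$ of a multiple of $4N$. As $4N>3r$, the relation $|i-j|\le r$ is an equivalence on the indices of the windows containing this template. Its classes are the translates of one class by $4N\mathbb Z$. Make one *copy* of the template for each class.

Let $c$ be a point cell template of an instance template $z$. Each class of $z$ lies in one class of $c$, and this matches their copies bijectively. Read a copy of $z$ as the constraint $Q'[z(p)]$ on the matching copies of its point cells. Cells of rank at most one keep their $\alpha$-values throughout, so instance templates of rank at most one stay satisfied.

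**Running the certificate.** Give the copies of cells any initial values. Go through the point templates $z\in S_B$ in the order of the instances $z(p)$. In the round of $z$, satisfy all its copies by altering the copies of $X_{z(p)}$. This is possible by (G2), and by (G3) it alters only point cells. Choose the new values by a fixed definable function of $p$ and the old values, depending only on $z$ and on which templates are altered, that changes nothing if the constraint already holds.

By Definition 2, no round disturbs an earlier one, so in the end all copies are satisfied. There are finitely many rounds, and classes have diameter at most $r$. So the final values in $W_i$ depend only on initial values in windows within a bounded distance of $i$.

**Comparing the two ends.** Start with the $\alpha$-values on copies whose class contains a negative index, and with $0$ on all other copies. For $i\ll0$, the final values in $W_i$ are those of $\alpha$. For $i\gg0$, they are the values $\beta$ obtained by running the same rounds without unrolling, starting with $0$ on all point cells.

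Let $v_i$ be the final value of $\bar f(p+s_i)$ in $W_i$. By (G2), the values in each single window extend to an assignment. The windows $W_i$ and $W_{i+1}$ use the same copy of $\bar f(p+s_{i+1})$. So (4) gives $v_{i+1}=A^{s_{i+1}-s_i}v_i$, and $A^{-s_i}v_i$ does not depend on $i$. Taking large negative and positive multiples of $4N$ gives $\alpha(\bar f(p))=\beta(\bar f(p))$.

The value $\beta(\bar f(p))$ is a definable function of $(p,\omega)$. This function depends only on the order of the rounds and on the templates altered in each, for which there are finitely many possibilities. Let the $H_c$ be the affine pieces of all these functions. ∎

A *plane wave* is a function $\mathbb Z^d\to\mathbb C^n$ with $d-1$ linearly independent periods. The solution $g(x)=A^xv$ of an initial value problem is defined on all of $\mathbb Z^d$. Decomposing $v$ into joint generalized eigenvectors gives the unique expansion $g=\sum_\chi q_\chi\chi$, with distinct homomorphisms $\chi:\mathbb Z^d\to\mathbb C^\times$ and nonzero vectors of polynomials $q_\chi$.

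**Theorem 3 (Plane Waves).** For an initial value problem with commuting nonsingular integer matrices, the following are equivalent and decidable.

1. The formula is certifiable.
2. Its solution $g$ is a finite sum of plane waves.
3. Every term $q_\chi\chi$ with $\chi$ of infinite order is a plane wave.

**Example.** Formula (1) with $b\ge1$ is certifiable iff $b$ is a power of $2$. Every initial value problem with a polynomial solution is certifiable. The one with solution $(2^x,\,y2^x)$ is not.

## 8 Adding an Inequality

The strengthening built for Theorem 3 falls back on the zero solution when its auxiliary values do not fit together. An inequality can forbid this. It then matters in which *rational* directions the system has plane wave solutions.

Let $P\in\mathbb Z[y_2,\dots,y_d]$ have degree $m\ge1$, and let $\tilde P=y_1^mP(y_2/y_1,\dots,y_d/y_1)$. Put
$$V=\{q\in\mathbb Z[\xi_1,\dots,\xi_d]:\ \deg q\le m+2,\ \ \tilde P(\partial_1,\dots,\partial_d)\,q=0\}.$$
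Identify $V$ with $\mathbb Z^n$ by computing a basis. Let $A_i$ be the matrix of $q\mapsto q(\cdot+e_i)$. These matrices commute and are unipotent. Let $\theta$ be the linear form $\theta(q)=\partial_1^{m+2}q$, and define
$$\phi_P\ \equiv\ \forall\bar x\ge\bar0.\ \ \theta(\bar f(\bar x))>0\ \wedge\ \bigwedge_{i=1}^d\bar f(\bar x+e_i)=A_i\bar f(\bar x).$$

**Theorem 4 (Rational Points).** The formula $\phi_P$ is always satisfiable. It is certifiable iff $P$ has a rational zero.

The preprints [2,11] state that no algorithm decides whether an integer polynomial has a rational zero.

**Corollary 1.** Given that result, certifiability is undecidable for satisfiable formulas consisting of a unipotent linear system and one linear inequality.

## 9 Conclusion

For transition formulas, strengthening gives the certificates of [12] exactly the power of definable recurrent sets. For commuting nonsingular initial value problems, it reaches exactly the sums of plane waves. The negative results hold for every well-order, so a better search for orders or auxiliary symbols cannot overcome them. Our proofs do not cover singular matrices, or certificates for formulas with nested function symbols.

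## Appendix

### Proof of Theorem 1

The implication from 3 to 1 is immediate.

**From 2 to 3.** Let $G$ be a definable recurrent set with initial element $(0,v)$. Take
$$\bar f(0)=v\ \wedge\ \forall x\ge0.\ G(x+1,\bar f(x+1))\wedge\big(G(x,\bar f(x))\Rightarrow R(x,\bar f(x),\bar f(x+1))\big).$$
The set $G$ has an element at every time $x$, so the body is solvable for $\bar f(x+1)$ whatever $\bar f(x)$ is. The negative instances are trivial and are placed last. The ground part and the instances $x-1$ and $x$ imply $R$ at $x$.

**From 1 to 2.** Write $S_i$ and $C_i$ for the translates of $S$ and $C$ by $iM$, where $i\ge0$. There is $r\ge1$ such that a non-constant template lies in $C_i\cap C_j$ only if $|i-j|\le r$. By Lemma 3, fix $p_0\in\Lambda$ such that every $p\ge p_0$ in $\Lambda$ is good for $\{0,M,\dots,rM\}$.

For such $p$, define a system $\Sigma_p$. It has one integer unknown for each non-constant template in $\bigcup_iC_i$. Distinct templates are distinct unknowns even if they denote the same cell at $p$. Constant cell templates take their values from $\mathcal I$. For each non-constant $z\in\bigcup_iS_i$, the system contains the constraint $Q'[z(p)]$ on these unknowns.

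Let $Y_z$ be the set of cell templates of $z$ whose values at $p_0$ lie in $X_{z(p_0)}$. By (G3), these are unknowns. Which sets of terms give pivot sets is the same at all deep points. Together with (G2), this shows that in every $\Sigma_p$ the constraint $z$ can always be satisfied by altering $Y_z$.

Say that $z'$ *depends on* $z\ne z'$ if $z'$ mentions an unknown in $Y_z$. The two then come from translates at most $r$ apart. So $z(p_0)\neq z'(p_0)$ by (G2), and $z(p_0)\prec z'(p_0)$ by Definition 2. Hence the $Y_z$ are disjoint, and dependency is well-founded and finitely branching.

By König's lemma, some finite set $T$ of constraints is closed under dependency and contains every $z$ for which $Y_z$ meets $\bar f(p)$. Any solution of $T$ extends to a solution of $\Sigma_p$ by well-founded recursion, without changing $\bar f(p)$. As $T$ does not depend on $p$, the set
$$G_0=\{(p,a):\ p\in\Lambda,\ p\ge p_0,\ \Sigma_p\text{ has a solution with }\bar f(p)=a\}$$
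is definable.

By (G2), the values that a solution of $\Sigma_p$ gives to $C_0\cup C_1$ extend to an assignment, and this assignment satisfies $S$ at $p$. By (4), there is an $R$-path of length $M$ from $(p,\bar f(p))$ to $(p+M,\bar f(p+M))$. Its endpoint lies in $G_0$, because the solution restricts to a solution of $\Sigma_{p+M}$.

Finally, $\mathcal I$ solves $\Sigma_{p_0}$ and supplies a finite path from an initial state to $G_0$. The states on this path, together with those on all paths of length $M$ from $G_0$ to $G_0$, form a definable recurrent set. ∎

### Assembling a Strengthening

**Lemma 4.** Let $\bar k$ be fresh unary symbols. Let the LIA formula $R(t,a,a')$ be always solvable for $a'$ when $t\ge0$, and for $a$ when $t<0$. Let $E(\bar x)$ be a tuple of non-nested terms over $\bar k$ in which the arguments of $\bar k$ vanish at $\bar x=\bar0$. Then, for any value of $\bar k(0)$, some formula with a certificate fixes this value and has all $R(t,\bar k(t),\bar k(t+1))$ and all $\bar f(\bar x)=E(\bar x)$ among its instances.

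*Proof.* Let the ground part and $I$ fix $\bar k(0)$ and $\bar f(\bar 0)=E(\bar0)$. The quantified part is
$$\forall w,t,\bar x.\ \big(w=0\wedge\bar x=\bar0\Rightarrow R(t,\bar k(t),\bar k(t+1))\big)\wedge\big(w=1\wedge t=0\Rightarrow\bar f(\bar x)=E(\bar x)\big).$$
First come the instances $(0,t,\bar0)$ for $t=0,1,\dots$, which assign $\bar k(t+1)$. Next come those for $t=-1,-2,\dots$, which assign $\bar k(t)$. Then the instances $(1,0,\bar x)$ with $\bar x\ne\bar0$ assign $\bar f(\bar x)$. All remaining instances hold under every assignment and come last. ∎

### Proof of Theorem 3

Consider the following condition.

(∗) There are distinct rational hyperplanes $\Pi_1,\dots,\Pi_J$ through the origin such that, for all integer vectors $w_j\in\Pi_j$, some $\nu\ge1$ satisfies $\prod_j\Delta_{\nu w_j}g=0$.

**From 2 to (∗).** Take the hyperplanes spanned by the periods of the waves.

**From 1 to (∗).** Take the coordinate hyperplanes and the kernels of the rank-one templates. Apply Theorem 2 with $\alpha=\mathcal I$, and write $\omega(p)$ for the corresponding values. Each map $p\mapsto H_c(p,\omega(p))$ is a sum of functions, each invariant under some $\Lambda\cap\Pi_j$. So $\prod_j\Delta_{\nu w_j}$ annihilates it whenever $M$ divides $\nu$.

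Colour each good point by an index $c$ with $g(p)=H_c(p,\omega(p))$. By Lemma 3 and Gallai–Witt, there are $p$ and a positive multiple $\nu$ of $M$ such that the points $p+\nu\sum_j\varepsilon_jw_j$, with $\varepsilon\in\{0,1\}^J$, are good and have one colour. Hence $A^p\prod_j(A^{\nu w_j}-1)v=0$. Since $A^p$ is invertible, $\prod_j\Delta_{\nu w_j}g$ vanishes everywhere.

**From (∗) to 3.** Suppose that $\chi$ has infinite order and $q_\chi\chi$ is not a plane wave. The group $T$ of all $w$ for which $\chi(w)$ is a root of unity has rank less than $d$. Whenever possible, choose $w_j\notin T$. Comparing top-degree terms shows that $\Delta_{\nu w_j}$ is then injective on polynomial multiples of $\chi$.

This choice is impossible for at most one $j$, namely when $T$ contains $\Pi_j\cap\mathbb Z^d$. In that case $q_\chi$ is not constant along $\Pi_j$, since the term is not a plane wave. Choose $w_j\in\Pi_j$ with $\partial_{w_j}q_\chi\ne0$. Then $\Delta_{\nu w_j}(q_\chi\chi)\neq0$, since otherwise $\chi(\nu w_j)=1$ and $q_\chi$ would have the period $\nu w_j$.

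So for every $\nu$, the $\chi$-term of $\prod_j\Delta_{\nu w_j}g$ is nonzero. This contradicts (∗).

**From 3 to 2.** Every polynomial is a linear combination of powers $\ell^k$ of integer linear forms. If $\chi$ has finite order, then $\ell^k\chi$ is a plane wave.

**From 3 to 1.** Write $g=g_1+\dots+g_J$ as in the previous step, and let $\tau^s$ denote translation by $s$. For each $i$, every $g_j$ is annihilated by a power of the characteristic polynomial of $A_i$, evaluated at $\tau^{e_i}$. Applying a $\mathbb Q$-linear projection $\mathbb C\to\mathbb Q$ to all values preserves this property and all periods. So we may assume that the $g_j$ are rational.

The annihilating polynomials are monic and integral. Hence the translates $\tau^sg_j$ with $s\in\mathbb N^d$ generate a lattice $L_j$ of finite rank, for which we fix a basis. Translations are injective, so they act invertibly on $L_j\otimes\mathbb Q$.

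*Generating one wave.* Fix $j$. Let $\ell\neq0$ be an integer linear form vanishing on $d-1$ independent periods of $g_j$. Choose its sign and a unit vector $u$ so that $\ell(u)>0$. Put $t(x)=\lfloor\ell(x)/\ell(u)\rfloor$. Modulo the periods, $x-t(x)u$ takes finitely many values. So on $L_j\otimes\mathbb Q$, the map $\tau^{x-t(x)u}$ is one of finitely many matrices, selected definably by $x$. For a sequence $h$ in $L_j$, put
$$\Phi_j(x)=\tau^{x-t(x)u}\,h(t(x)).$$
Boundedly many instances of $h(t+1)=\tau^uh(t)$ imply $\Phi_j(x+e_i)=\tau^{e_i}\Phi_j(x)$.

If $\ell\ge0$ on $\mathbb N^d$, we impose this recurrence only for $t\ge0$. Otherwise $\ell(u')<0$ for some unit vector $u'$, and $au+bu'$ is a period for some $a,b>0$. Then $\tau^u$ is an automorphism of $L_j$, and we impose the recurrence for all $t$.

*Integrality.* Choose $\mu\ge1$ such that all functions in $\tau^{x-t(x)u}(\mu L_j)$ are integral at the origin, for all $x$. On the range of $t$ in use, let $\sigma(t)$ be the coordinatewise remainder of $\tau^{tu}g_j$ modulo $\mu$. It is ultimately periodic in each direction, hence definable. Introduce fresh symbols $\bar k_j$ and substitute $h(t)=\sigma(t)+\mu\bar k_j(t)$. The recurrence becomes
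$$\bar k_j(t+1)=\tau^u\bar k_j(t)+\big(\tau^u\sigma(t)-\sigma(t+1)\big)/\mu,$$
whose last summand is integral. It is therefore solvable in the directions that Lemma 4 requires. Fix $\bar k_j(0)$ by $h(0)=g_j$.

*Combining the waves.* Let $\Phi=(\Phi_1,\dots,\Phi_J)$. Let $\pi$ send a tuple of functions to the sum of their values at the origin. For $x\in\mathbb N^d$ and arbitrary values of the $\bar k_j$, the vector $\pi\Phi(x)$ differs from $g(x)$ by an integer vector. So it is integral.

Let $U$ be the rational span of all translates of $(g_1,\dots,g_J)$. Then $\tau^{e_i}U=U$, and $\pi\tau^{e_i}=A_i\pi$ on $U$. Apply Lemma 4 with
$$E(\bar x)=\textbf{if }\Phi(\bar x)\in U\textbf{ then }\pi\Phi(\bar x)\textbf{ else }\bar0.$$
For $\bar x\ge\bar0$, boundedly many instances give $\Phi(\bar x+e_i)=\tau^{e_i}\Phi(\bar x)$. So the test has the same outcome at $\bar x$ and at $\bar x+e_i$. In either branch, $\bar f(\bar x+e_i)=A_i\bar f(\bar x)$. Moreover $E(\bar 0)=v$, so we have a certified strengthening.

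**Decidability.** The expansion of $g$ is computable over the algebraic numbers, and each $\ker\chi$ is computable by Masser's theorem. Condition 3 says that each $\ker\chi$ either has rank $d$, or has rank $d-1$ with $q_\chi$ constant along it. ∎

### Proof of Theorem 4

For a univariate polynomial $\gamma$ and a vector $\ell$,
$$\tilde P(\partial)\,\gamma(\ell\cdot\xi)=\tilde P(\ell)\,\gamma^{(m)}(\ell\cdot\xi).\tag{5}$$

**Satisfiability.** The polynomial $P$ has a complex zero $a$. With $\ell=(1,a)$, the polynomial $(\ell\cdot\xi)^{m+2}$ lies in $V\otimes\mathbb C$, and $\theta$ does not vanish on it. So $\theta(q)>0$ for some $q\in V$. As $\theta$ is translation invariant, $\bar f(x)=A^xq$ is a model.

**A rational zero suffices.** Such a zero gives $\ell\in\mathbb Z^d$ with $\ell_1>0$ and $\tilde P(\ell)=0$. Let $\bar k(t)$ hold the lower coefficients of a monic polynomial $\gamma_t$ of degree $m+2$. The recurrence $\gamma_{t+1}=\gamma_t(\cdot+1)$ is solvable in both directions. Apply Lemma 4, with $E(\bar x)$ the coordinates of $\gamma_{\ell\cdot\bar x}(\ell\cdot\xi)\in V$. The recurrences of $\phi_P$ follow from boundedly many instances, and $\theta(E(\bar x))=(m+2)!\,\ell_1^{m+2}>0$.

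**A rational zero is necessary.** Suppose that $P$ has no rational zero and that $\phi_P$ is certifiable. Take $B$ and the maps $H_c$ from Theorem 2. Let $\Pi_1,\dots,\Pi_J$ be the distinct kernels of the rank-one templates in $C_B$. Let $\omega_j(p)$ list the $\mathcal I$-values at $p$ of those with kernel $\Pi_j$. Constant cells will keep their $\mathcal I$-values, so we can write
$$H_c(p,\omega)=a_c(p)+\sum_jH_{c,j}\,\omega_j,$$
with $a_c$ affine and $H_{c,j}$ linear. The plan is to make the values in different directions linearly independent, so that each direction must solve the recurrences on its own.

*Step 1: a recurrent base point.* Work in a sufficiently saturated elementary extension $\mathbb Z^*$ of $\mathbb Z$ with all its relations. The symbol $\Lambda$ still denotes the standard lattice. Consider the points that are good for every standard finite set. By Lemma 3, their types form a non-empty compact space, on which translation by $Me_1$ is a homeomorphism. Fix a minimal non-empty closed invariant subset.

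Let $Z_j(p)$ be the finite-dimensional space of rational affine relations satisfied by $(p,\omega_j(p))$. Among points whose type lies in the minimal set, choose $p$ maximizing $\sum_j\dim Z_j(p)$. Satisfying all these relations is an open condition on types. In a minimal system, every point returns infinitely often to each of its neighbourhoods. By maximality, we therefore have
$$Z_j(p+\nu Me_1)=Z_j(p)\quad\text{for all }j\tag{6}$$
for infinitely many standard integers $\nu$.

*Step 2: independent directions.* Let $E_0$ be the $\mathbb Q$-span of $1,p_1,\dots,p_d$. In the LIA reduct, every element algebraic over $p$ is definable from $p$, and so lies in $E_0$.

For $j=1,\dots,J$ in turn, apply Neumann's lemma in this reduct to the integer combinations of the family $(\omega_j(p+s))_{s\in\Lambda}$ that lie outside $E_0$. Move them off the span of $E_0$ and the families already chosen. This gives families $(\omega_j'(s))_{s\in\Lambda}$, each with the same LIA type over $p$ as the original. Their spans $E_1,\dots,E_J$ in $(\mathbb Z^*\otimes\mathbb Q)/E_0$ form a direct sum.

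Each instance template of rank at most one involves only constant cells and at most one family. So the new values satisfy all these templates. For any finite $B'\subset\Lambda$, we can then satisfy the point templates of $S_{B'}$ in certificate order, altering only point cells by (G3). The resulting values obey (4) and Theorem 2. For fixed $B'$ these are first-order statements about finitely many values, so they hold in $\mathbb Z^*$.

Let $B'$ range over large boxes. By saturation, there is $q\in(\mathbb Z^*)^n$ with $\theta(q)>0$ such that every $s\in\Lambda$ has an index $c(s)$ with
$$A^sq=a_{c(s)}(p+s)+\sum_jH_{c(s),j}\,\omega'_j(s).\tag{7}$$

*Step 3: each direction contributes a wave.* By (7) at $s=0$, we can write $q\equiv\sum_jq_j$ modulo $E_0$, with $q_j\in V\otimes E_j$. Since the sum of the $E_j$ is direct,
$$A^sq_j\equiv H_{c(s),j}\,\omega_j'(s)\pmod{E_0}.$$
For $s\in\Lambda\cap\Pi_j$ we have $\omega_j'(s)=\omega_j'(0)$, so $q_j$ has only finitely many translates by such $s$. Being a polynomial, $q_j$ is therefore constant along $\Pi_j$. That is, $q_j=\gamma(\ell\cdot\xi)$ for an integer normal vector $\ell$ of $\Pi_j$.

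If $\ell_1\ne0$, then $\tilde P(\ell)\neq0$ by assumption, and (5) gives $\gamma^{(m)}=0$. So, whether or not $\ell_1=0$,
$$\partial_1^mq_j=\ell_1^m\,\gamma^{(m)}(\ell\cdot\xi)=0.$$

*Step 4: the contradiction.* Let $\eta$ be the linear form $\eta(q')=(\partial_1^mq')(0)$. By Step 3, each $\eta(H_{c(s),j}\,\omega_j'(s))$ lies in $E_0$, so it equals a rational affine function of $p+s$. Since types over $p$ were preserved, the relations satisfied by $(p+s,\omega'_j(s))$ are exactly those in $Z_j(p+s)$.

Choose three distinct values of $\nu$ satisfying (6) for which the points $s=\nu Me_1$ have the same index $c(s)$. By (6), the affine functions found at one of these points are valid at all three. By (7), $\eta(A^sq)$ agrees at these three points with a single affine function of $\nu$. However,
$$\eta(A^sq)=(\partial_1^mq)(\nu Me_1)$$
is quadratic in $\nu$, with leading coefficient $M^2\theta(q)/2\neq0$. This is a contradiction. ∎
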